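# The Smallest Penalty for Complexity Regularization of Artificial Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sigmoidal network estimator of Barron (1994) minimizes the average squared error plus $\lambda/N$ times a description length, where $N$ is the sample size. Let the responses lie in $[0,1]$ with conditional variance at most $\sigma^2$, let the sigmoid be monotone, and fix the input dimension $d\ge3$. The smallest $\lambda$ that gives consistency for all targets with a finite first Fourier moment is shown to be of exact order

$$\frac{1}{\log(1/\sigma)}.$$

This settles whether the minimum description length value $\lambda=2\sigma^2$ may be used with non-Gaussian errors. It may be used for strictly sub-Gaussian errors. For binary labels with a sufficiently rare class it makes the estimator inconsistent, even with a constant target and uniform inputs. The cause is that $n$ nodes with inner weights of order $\sqrt n$ can store order $nd\log n$ nats of the noise at random input points. For the same reason, the estimation bound $O((nd/N)\log N)$ is attained, logarithm included, when $N^{1/3}\le n\le N/(d\log N)$ and the bound on the outer weights is selected from the data. For arbitrary countable families of candidates with range in $[0,1]$, we find the best constant in the bound of risk by resolvability, for every $\lambda$. At $\lambda=2\sigma^2$ no finite constant exists, whatever the nondegenerate response distribution.

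**Keywords:** Neural nets, complexity regularization, minimum description length, minimal penalty, lower bounds

## 1. Introduction

Complexity regularization selects a network by adding to its average squared error a multiple $\lambda/N$ of its description length. For responses in $[0,1]$ and $\lambda>5/3$, Barron (1994) bounded the risk of an $n$-node estimator by $O(C_f^2/n)+O((nd/N)\log N)$, where $C_f$ is the first Fourier moment of the target. With $n$ selected from the data he obtained $O(C_f((d/N)\log N)^{1/2})$. The minimum description length principle, with a Gaussian code for the errors, calls for the smaller value $\lambda=2\sigma^2$. In the discussion of his Theorem 2, Barron left open whether this value can be used when the errors are not Gaussian. Here we determine how far $\lambda$ can be reduced.

The question can be asked of the general theorem of Barron (1990), which bounds the risk by a constant times the index of resolvability for any countable family. Theorem 1 gives the best constant. For responses in $[0,1]$ with conditional variance at most $p(1-p)$, it is finite exactly when $\lambda>(1-2p)/\log((1-p)/p)$. In particular, the threshold $5/3$ can be lowered to $1/2$ and no further.

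The harder question concerns the network estimator itself, whose candidates and code are prescribed. This code is redundant, and Theorem 2 shows that $\lambda=2\sigma^2$ works for strictly sub-Gaussian errors, although the general theorem fails there. Our main result, Theorem 3, shows that the redundancy is worth at most a constant factor in $\lambda$, for monotone sigmoids and $d\ge3$. Suppose that the inputs are uniform on the cube and the labels are Bernoulli($p$), independent of the inputs. When $p$ is small and $\lambda=2\sigma^2$, a network with order $N/\log N$ nodes beats the true constant function, and the loss of the estimator stays bounded away from zero.

The penalty charges order $\log N$ for each parameter. To overcome it, a network must extract order $\log N$ nats from the data per parameter. The construction of Baum (1988) for points in general position extracts only a constant amount. The superlinear bounds on the Vapnik–Chervonenkis dimension of Sakurai (1993) and Maass (1994) have the logarithm, but use threshold nodes and specially placed points. We obtain it at random points, with Lipschitz sigmoids and weights on Barron's grid. The network that we construct reproduces the training errors as if they had been sent through a Gaussian channel. It also shows that the term $(nd/N)\log N$ is sharp in the range stated in the abstract (Theorem 4).

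The closest earlier work on inconsistency is that of Grünwald and Langford (2007), made sharp by Zhu and Srebro (2025). It treats classification loss with families of independent random classifiers, a device that we borrow for the converse in Theorem 1. Grünwald and van Ommen (2017) demonstrate empirically that Gaussian Bayesian regression can be inconsistent when the mean is correctly specified and the errors are not. Zhang (2006a) exhibits slow convergence of minimum description length density estimates at the critical weight, and Birgé and Massart (2007) find minimal penalties for Gaussian linear models. For networks with a fixed bound on the number of nodes and a compact parameter set, criteria of Schwarz's type are consistent under regularity conditions (Rynkiewicz, 2008).

Several of our tools come from elsewhere. The upper bound in Theorem 1 is the usual exponential moment argument (Zhang, 2006b; Brinda and Klusowski, 2018; Grünwald and Mehta, 2020); the contribution is its exact converse. Ridge functions with vanishing moments are used by Candès (1999) and, for lower bounds, by Siegel and Xu (2024). Adding many dictionary elements that each correlate with a source is the idea of sparse regression codes (Venkataramanan, Sarkar and Tatikonda, 2014), where the dictionary has independent Gaussian entries. We select the elements by a likelihood encoder (Song, Cuff and Poor, 2016) and analyze it by the second moment method of minimax testing (Ingster and Suslina, 2003).

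## 2. Technical Summary

The data $(X_i,Y_i)$, $i=1,\dots,N$, are independent copies of $(X,Y)$. Here $X$ has distribution $\mu$ on $B=[-1,1]^d$, and $Y$ takes values in $[0,1]$. The target is $f(x)=E(Y\mid X=x)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$. Logarithms are natural.

Consider a countable list of candidates $q:B\to[0,1]$, with complexities satisfying $\sum_q e^{-L(q)}\le1$. Define the *gain* of a function $q$ by

$$G(q)=\frac1N\sum_{i=1}^N\Big[(Y_i-f(X_i))^2-(Y_i-q(X_i))^2\Big].$$

The complexity regularization estimator $\hat f$ minimizes the average squared error plus $\lambda L(q)/N$, where $\lambda>0$. Equivalently, it maximizes $G(q)-\lambda L(q)/N$. The index of resolvability is

$$R_N(f)=\min_q\big(\|f-q\|^2+\lambda L(q)/N\big).$$

For a distribution $P$ on $[0,1]$ with mean $m$, and for $y\in[0,1]$, put

$$H(P,y)=E_P\exp\Big(\frac{(Y-m)^2-(Y-y)^2}{\lambda}\Big).$$

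For a nonempty set $\mathcal P$ of such distributions, put

$$\kappa=\inf_{P\in\mathcal P}\ \inf_{y\ne m}\ \frac{\lambda\,(1-H(P,y))}{(y-m)^2}.\tag{1}$$

**Theorem 1** *(a) If $\kappa>0$ and the conditional distributions of $Y$ given $X$ belong to $\mathcal P$, then for every list of candidates and every $N$,*

$$E\|f-\hat f\|^2\le R_N(f)/\kappa .$$

*(b) Let $\gamma>0$ satisfy $\gamma\kappa<1$. There are $P\in\mathcal P$ and a list of candidates and complexities, not depending on $N$, such that if $X$ is uniform and $Y\sim P$ is independent of $X$, then*

$$\liminf_{N\to\infty}\big(E\|f-\hat f\|^2-\gamma R_N(f)\big)>0 .$$

*If $\kappa<0$, the list may be taken to contain $f$.*

Thus the best constant is $1/\kappa$ when $\kappa>0$, and there is none when $\kappa\le0$, even if a vanishing remainder is allowed.

To prove (a), note that (1) gives $Ee^{NG(q)/\lambda}\le\exp(-N\kappa\|f-q\|^2/\lambda)$. Hence

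$$E\sum_q\exp\Big(\frac N\lambda\big(G(q)+\kappa\|f-q\|^2\big)-L(q)\Big)\le1 .$$

Keep only the term $q=\hat f$ and apply Jensen's inequality. This gives

$$\kappa E\|f-\hat f\|^2\le E\min_q\big(\lambda L(q)/N-G(q)\big)\le R_N(f).$$

For (b), choose $P$ and $y$ with $\lambda(1-H(P,y))<(y-m)^2/\gamma$, and put $V=(Y-m)^2-(Y-y)^2$. Let $E_1,E_2,\dots$ be subsets of $B$ that are independent under $\mu$, each of measure $\delta$. Let $q_j$ equal $y$ on $E_j$ and $m$ elsewhere. Set $L(q_j)=\log j+2\log\log(j+2)+K$, with $K$ so large that $\sum_{j\ge1}e^{-L(q_j)}\le1/2$. The following lemma, like all the others, is proved in Section 3.

**Lemma 1** *Let $\Psi=E\log(1-\delta+\delta e^{V/\lambda})$. Then*

$$\max_{j\ge1}\big(G(q_j)-\lambda L(q_j)/N\big)\ge\lambda\Psi-o_P(1).$$

Since $\Psi=-\delta(1-H(P,y))+O(\delta^2)$, for small $\delta$ there is a number $R$ with

$$\max(0,-\lambda\Psi)<R<\delta(y-m)^2/\gamma .$$

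Add to the list a constant $q_0$ between $m$ and $y$, with $(q_0-m)^2=R$ and $L(q_0)=\log2$. Then $\limsup R_N(f)\le R$, and $G(q_0)\to-R<\lambda\Psi$. With probability tending to one, the estimator therefore selects some $q_j$ with $j\ge1$, whose loss is $\delta(y-m)^2>\gamma R$. If $\kappa<0$ we may arrange $H(P,y)>1$, so that $\Psi>0$, and take $R=0$. This proves Theorem 1.

For $0<p\le1/2$, let $\mathcal P_p$ consist of the distributions on $[0,1]$ with variance at most $p(1-p)$. Define

$$\Lambda(p)=\frac{1-2p}{\log((1-p)/p)},\qquad \Lambda(1/2)=\frac12 .$$

**Lemma 2** *If $P\in\mathcal P_p$ has mean $m$, then $E_Pe^{z(Y-m)}\le e^{\Lambda(p)z^2/4}$ for all real $z$.*

**Corollary 1** *For $\mathcal P=\mathcal P_p$, we have $\kappa>0$ if and only if $\lambda>\Lambda(p)$. For any single distribution with variance $\sigma^2>0$, we have $\kappa\le0$ at $\lambda=2\sigma^2$.*

Letting $y\to m$ in (1) gives $\kappa\le1-2\sigma^2/\lambda$. This proves the second assertion, and also necessity in the first when $p=1/2$. For $p<1/2$, take $P$ to be Bernoulli($p$) and $y=1-p$. Then $H=pe^z+(1-p)e^{-z}$ with $z=(1-2p)/\lambda$, and this is at least one when $\lambda\le\Lambda(p)$.

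For sufficiency, suppose that $Ee^{z(Y-m)}\le e^{\Lambda z^2/4}$ for all $z$ and that $\lambda>\Lambda$. Then $H\le\exp(-(y-m)^2(\lambda-\Lambda)/\lambda^2)$. Since $(y-m)^2\le1$, concavity gives

$$\kappa\ge\lambda\big(1-e^{-(\lambda-\Lambda)/\lambda^2}\big)>0.\tag{2}$$

For example, at $\lambda=2$ the best constant is at most $1.6$ for all responses in $[0,1]$. The constant in Barron (1994) is $7$.

### THE NETWORK ESTIMATOR

Let $\phi$ be nondecreasing and Lipschitz, with limits $\pm1$ at $\pm\infty$. The candidates are the functions

$$\operatorname{clip}\Big(c_0+\sum_{j=1}^nc_j\phi(a_j\cdot x+b_j)\Big),\tag{3}$$

where $\operatorname{clip}(z)$ is the point of $[0,1]$ nearest to $z$. As in Barron (1994), the inner weights are bounded by numbers $\tau_n\ge1$ that satisfy

$$\inf_{0<\eta\le1/2}\Big(2\eta+\sup_{|z|\ge\eta}|\phi(\tau_nz)-\operatorname{sgn}z|\Big)\le n^{-1/2},\qquad \tau_n\le n^{r+o(1)}$$

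for some $r$. The first condition and the Lipschitz property force $\tau_n$ to be at least a positive multiple of $\sqrt n$. For the ramp and the logistic sigmoid one can take $r=1/2$.

We use the grid of that paper with precision $\varepsilon=n^{-1/2}$. For positive integers $n$ and $C$, the set $\Theta_{n,C}$ consists of the parameters with

$$a_j\in(\varepsilon/d)\mathbf Z^d,\quad |a_j|_1\le\tau_n,\qquad b_j\in\varepsilon\mathbf Z,\quad |b_j|\le\tau_n,$$

$$c_j\in(C\varepsilon/n)\mathbf Z,\quad\sum_{j=1}^n|c_j|\le C,\qquad c_0\in C\varepsilon\mathbf Z\cap[-C,1+C].$$

Its members are assigned the complexity

$$L(n,C)=\log\#\Theta_{n,C}+2\log(1+C)+2\log(1+n).$$

The estimator $\hat f_N$ optimizes the criterion over $n$, $C$ and the parameters. The estimator $\hat f_{n,N}$ does so with $n$ given. These are the estimators in equations (13), (14) and (31), (32) of Barron (1994).

We quote two facts from that paper. By its Lemma 2, uniformly in $C$,

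$$\log\#\Theta_{n,C}\le(n(d+2)+1)\log\big(2e(1+\tau_n)\sqrt n\big)\le(1+o(1))(d+2)\big(r+\tfrac12\big)n\log n.\tag{4}$$

Next, let $f(x)=\int e^{i\omega\cdot x}\tilde F(d\omega)$ on $B$, and let $C_f=\int|\omega|_1|\tilde F|(d\omega)$. By its Corollary 2, if $C_f\le C$, then some network in $\Theta_{n,C}$ is within $O(C/\sqrt n)$ of $f$ in $L_2(\mu)$. Throughout, $d$, $\phi$ and the sequence $\tau_n$ are fixed.

**Theorem 2** *Suppose that $E(e^{z(Y-f(X))}\mid X)\le e^{\Lambda z^2/4}$ for all $z$, and that*

$$\lambda>\vartheta_0\Lambda,\qquad\text{where}\quad\vartheta_0=1-\frac{2}{(d+2)(2r+1)} .$$

*Then for $N\ge2$, with a constant that does not depend on $\mu$, $f$ or $N$,*

$$E\|f-\hat f_N\|^2\le O\Big((1+C_f)\Big(\frac{\log N}{N}\Big)^{1/2}\Big).$$

Errors of variance $\sigma^2$ are called strictly sub-Gaussian if one can take $\Lambda=2\sigma^2$. Uniform errors are an example. Since $\vartheta_0<1$, the value $\lambda=2\sigma^2$ is valid for them.

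The proof uses the symmetry among the nodes. Let $M\ge n$ be the number of permitted pairs $(a_j,b_j)$. Sorting these pairs leaves $\binom{M+n-1}{n}\le(2M)^n/n!$ possible sequences. So $\Theta_{n,C}$ represents at most $2^n\#\Theta_{n,C}/n!$ distinct functions.

Choose $\vartheta\in(\vartheta_0,1)$ with $\lambda/\vartheta>\Lambda$. By (4) and Stirling's formula, the number of distinct functions is $O((\#\Theta_{n,C})^\vartheta)$. Since $\vartheta>1/2$, there is a constant $K$ such that the complexities $\vartheta L(n,C)+K$ satisfy the summability condition on these functions. With these complexities and the multiplier $\lambda/\vartheta$, the estimator is unchanged.

Theorem 1 and (2) now bound the risk by $O(C^2/n+(n\log(1+n)+\log(1+C))/N)$, where $C=\max(1,\lceil C_f\rceil)$ and $n$ is arbitrary. If $C\le\sqrt N$, take $n=\lceil C(N/\log N)^{1/2}\rceil$. Otherwise the assertion holds because the loss is at most one. This proves Theorem 2.

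### NETWORKS THAT STORE THE NOISE

For the lower bounds we make the following assumption.

**(N)** *The dimension is $d\ge3$, the input $X$ is uniform on $B$, and $Y$ is independent of $X$, with mean $m$ and variance $\sigma^2>0$.*

The target is then the constant $m$. Write $\xi=Y-m$ and $\xi_i=Y_i-m$. We let $n\to\infty$ with $n\le N$.

Put $h=\varepsilon\lceil1/\varepsilon\rceil$, and combine three nodes into

$$\psi(z)=\phi(z+h)-2\phi(z)+\phi(z-h),\qquad J=\int\psi^2(z)\,dz .$$

Choose a multiple $T$ of $\varepsilon$, of exact order $\sqrt n$, with $2T\le\tau_n$. Put $S=T/\log n$. Let $\pi$ be the distribution of the random function

$$g(x)=\zeta\,(2T/J)^{1/2}\,\psi(a\cdot x+b),\qquad a=(T,a_{2},\dots,a_{d}).\tag{5}$$

Here $\zeta$ is a fair sign, the coordinates $a_2,\dots,a_d$ are uniform on $\varepsilon\mathbf Z\cap[-S,S]$, and $b$ is uniform on $\varepsilon\mathbf Z\cap[-T-dS,T+dS]$, all independently. For large $n$ the three nodes of $g$ have permitted inner weights.

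Fix $0<\beta<d/2-1$ and put $t=\beta\log n$. The next lemma expresses that the functions (5) are nearly orthogonal.

**Lemma 3** *For large $n$, the number $J$ lies between two positive constants. Every $g$ in (5) has $\|g\|\le1$ and $\sup|g|=O(n^{1/4})$. The function $v(x)=E_\pi g(x)^2$ tends to one uniformly on $B$. If $g,g'$ are independent draws from $\pi$ and $\rho=\langle g,g'\rangle$, then*

$$\Delta:=t^2E\big(\rho^2e^{t|\rho|}\big)=o(1/n).\tag{6}$$

We now tilt $\pi$ toward functions that agree with the errors. Let

$$\alpha=\Big(\frac{t}{N\sigma^2}\Big)^{1/2},\qquad W(g)=\prod_{i=1}^N\big(1+\alpha\xi_ig(X_i)\big),\qquad \overline W=E_\pi W(g).$$

The factors are positive for large $n$, because $\alpha\sup|g|\to0$. Let $k=\lfloor(n-1)/3\rfloor$. Given the data, draw $g_1,\dots,g_k$ independently from the distribution with density $W/\overline W$ relative to $\pi$. Put

$$F=\frac{1}{\sqrt k}\sum_{j=1}^kg_j,\qquad s_N=\alpha\sqrt k=\Big(\frac{kt}{N\sigma^2}\Big)^{1/2}.$$

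At a training point, $F(X_i)$ behaves like $s_N\xi_i$ plus a standard normal variable.

**Lemma 4** *Assume (N), and suppose that $s_N$ is bounded.*

*(a) Suppose that $s_N\to s$, and let $Z$ be standard normal and independent of $\xi$. For every bounded Lipschitz function $\ell$,*

$$E\Big(\frac1N\sum_{i=1}^N\ell(\xi_i,F(X_i))\ \Big|\ \text{data}\Big)\to E\,\ell(\xi,s\xi+Z)\quad\text{in probability.}$$

*(b) We have $N^{-1}\sum_i\xi_iF(X_i)=(1+o_P(1))s_N\sigma^2$. For every $z>0$,*

$$P\Big\{\frac1N\sum_{i=1}^NF(X_i)^2>z\Big\}\le\frac{1+s_N^2\sigma^2}{z}+o(1).$$

Two further lemmas place $F$ on the grid and convert gain into loss.

**Lemma 5** *Let $u$ and $w$ be bounded sequences with $w\ge1/n$. For large $n$ there are nonrandom $C\le n$, $u'$ and $w'$, with $|u'-u|+|w'-w|=o(w)$, such that every realization of $u'+w'F$ is a network with parameters in $\Theta_{n,C}$.*

**Lemma 6** *For every $\eta>0$, with probability at least $1-1/N$, all candidates $q$ satisfy*

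$$\|f-q\|^2\ge e^{-\eta^2/2}\Big(\eta G(q)-\frac{L(q)+\log N}{N}\Big).$$

### INCONSISTENCY WHEN THE PENALTY IS TOO SMALL

Define

$$A=3(2r+1)\,\frac{d+2}{d-2}.$$

For $d\ge3$ this is at most $15(2r+1)$, a bound free of the dimension.

**Theorem 3** *Assume (N). Suppose that for some $s>0$, $w>0$ and real $u$,*

$$E\big(Y-\operatorname{clip}(u+w(s\xi+Z))\big)^2+\lambda As^2\sigma^2<\sigma^2.\tag{7}$$

*Then there is $c>0$ such that $P\{\|f-\hat f_N\|^2\ge c\}\to1$. Condition (7) holds in each of the following cases.*

*(a) The distribution of $Y$ is arbitrary, and $\lambda<\sigma^2/A$.*

*(b) The response is Bernoulli($p$), and for some $0<\delta<1$,*

$$\lambda\le\frac{1-\delta}{2A\log(1/p)}\qquad\text{and}\qquad p\le p_0(\delta),$$

*where $p_0(\delta)>0$ depends only on $\delta$.*

For the proof, choose $\beta$ so close to $d/2-1$ that (7) remains true with $A$ replaced by $A'=3(d+2)(r+\frac12)/\beta$. Take

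$$n=\Big\lceil\frac{3s^2\sigma^2N}{\beta\log N}\Big\rceil,$$

so that $s_N\to s$. Let $C,u',w'$ be as in Lemma 5. By (4), $L(n,C)/N\le A's^2\sigma^2+o(1)$.

Apply Lemma 4(a) with $\ell(\xi,z)=(m+\xi-\operatorname{clip}(u+wz))^2$. Given the data, some realization of $F$ has average loss no larger than its conditional expectation. Moreover, $\operatorname{clip}(u'+w'z)\to\operatorname{clip}(u+wz)$ uniformly in $z$. Hence $\Theta_{n,C}$ contains a candidate whose average squared error is at most the first term of (7) plus $o_P(1)$.

The average squared error of $f$ tends to $\sigma^2$. It follows that, for some $c_1>0$ and with probability tending to one, the selected network satisfies

$$G(\hat f_N)-\lambda L(\hat f_N)/N\ge c_1 .$$

Lemma 6 with $\eta=1/\lambda$ gives the conclusion.

In case (a), take $u=m$ and $w=s\sigma^2/(1+s^2\sigma^2)$. Clipping cannot increase the error, so the first term of (7) is at most $\sigma^2/(1+s^2\sigma^2)$. Thus (7) holds for small $s$.

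In case (b), fix a threshold $y$, take $u=w(sp-y)$, and let $w\to\infty$. The clipped output tends to the indicator of $sY+Z>y$. The first term of (7) tends to

$$pP\{Z<y-s\}+(1-p)P\{Z>y\}.\tag{8}$$

Choose $y=(2\log(1/p))^{1/2}$ and $s=y+\sqrt y$. Since $P\{Z>y\}\le p/y$, expression (8) is $o(\sigma^2)$ as $p\to0$. Also $\lambda As^2\le(1-\delta)(1+y^{-1/2})^2$. So (7) holds for small $p$ and large $w$. This proves Theorem 3.

The value $\lambda=2\sigma^2=2p(1-p)$ falls under case (b) for all small $p$. For a numerical example, take $r=1/2$, $d\ge6$ and $p=0.001$. With $s=5$ and $y=3.9$, expression (8) is below $0.19\sigma^2$, and $\lambda As^2\le0.6$. The estimator is therefore inconsistent.

Let $\lambda_{\rm net}(\sigma)$ be the infimum of those $\lambda$ for which $E\|f-\hat f_N\|^2\to0$ under every distribution with $C_f<\infty$ and conditional variance at most $\sigma^2$. Lemma 2 and Theorems 2 and 3 give the following conclusion. Case (a) of Theorem 3 supplies the lower bound when $\sigma$ is not small.

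**Corollary 2** *Let $d\ge3$ and $\sigma^2=p(1-p)$, with $0<p\le1/2$. Then $\lambda_{\rm net}(\sigma)\log(1/\sigma)$ lies between two positive constants that depend only on $r$. For $r=1/2$, as $p\to0$,*

$$\frac{d-2}{12(d+2)}-o(1)\ \le\ \lambda_{\rm net}(\sigma)\log\frac1p\ \le\ \frac{d+1}{d+2}+o(1).$$

### THE ESTIMATION ERROR FOR A GIVEN NUMBER OF NODES

A regular model with order $nd$ parameters has estimation error of order $nd/N$. One might therefore attribute the logarithm in Barron's bound to the discretization in its proof. The same construction shows that the estimator does incur it.

**Theorem 4** *Assume (N), and let $\lambda>0$. There is $c>0$, depending only on $\sigma$, $\lambda$ and $r$, such that for all sufficiently large $N$ and all $n$ with $N^{1/3}\le n\le N/(d\log N)$,*

$$E\|f-\hat f_{n,N}\|^2\ge c\,\frac{nd}{N}\log N .$$

*If $\lambda>1/2$, an upper bound of the same order holds.*

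The range includes the choice $n\sim(N/(d\log N))^{1/2}$, for which the lower bound has order $((d/N)\log N)^{1/2}$.

It suffices to argue along an arbitrary sequence $n=n(N)$ in the stated range. Write $\omega=(nd/N)\log N$, and take $\beta=d/7$, $u=m$ and $w=s_N\sigma^2/5$. For large $N$,

$$s_N^2\sigma^2\le1,\qquad w^2\ge\sigma^2\omega/2100,\qquad 1/n\le w\le1.$$

Let $C,u',w'$ be as in Lemma 5. The gain of $u'+w'F$ is

$$\frac{2(u'-m)}N\sum_i\xi_i+\frac{2w'}N\sum_i\xi_iF(X_i)-\frac1N\sum_i\big(u'-m+w'F(X_i)\big)^2 .$$

The first term is $o_P(w^2)$, because $w\sqrt N\to\infty$. By Lemma 4(b), the second is $(10+o_P(1))w^2$, and the quantity subtracted is at most $(5+o(1))w^2$ with probability at least $3/5-o(1)$. Clipping cannot reduce the gain. So with probability at least $3/5-o(1)$, some candidate in $\Theta_{n,C}$ has gain at least $4w^2$.

The cardinality of $\Theta_{n,C}$ depends on $C$ only through the number of values of $c_0$, which varies by a factor of at most two. Also $\log(1+C)/N=o(w^2)$. On the event just described, the estimator and its selected bound $\hat C$ therefore satisfy

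$$G(\hat f_{n,N})\ge3w^2+2\lambda\log(1+\hat C)/N .$$

Apply Lemma 6 with $\eta\ge1/\lambda$, and use (4). For large $N$, with probability at least $1/2$,

$$\|f-\hat f_{n,N}\|^2\ge e^{-\eta^2/2}\big(3\eta w^2-2(r+1)\omega\big).$$

The lower bound follows by taking $\eta$ large, depending only on $\sigma$, $\lambda$ and $r$.

For the upper bound, a multiple of the constant node $\phi(T)$ in $\Theta_{n,2}$ approximates $m$ with squared error at most $4n^{-3}\le4/N$. The resolvability is thus $O(\omega)$, and Theorem 1 and Corollary 1 apply. This proves Theorem 4.

## 3. Proofs of Lemmas

**For the proof of Lemma 1**, condition on the sequence $Y_1,Y_2,\dots$, and let $V_i$ be the value of $V$ at $Y_i$. The indicators $I_{ij}=1\{X_i\in E_j\}$ are independent Bernoulli($\delta$) variables, and $G(q_j)=N^{-1}\sum_iI_{ij}V_i$.

For one $j$, change the measure by multiplying the odds of each $I_{ij}$ by $e^{V_i/\lambda}$. The likelihood ratio is $\exp(N(G(q_j)/\lambda-\Psi_N))$, where

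$$\Psi_N=\frac1N\sum_i\log(1-\delta+\delta e^{V_i/\lambda}).$$

For almost every response sequence, the law of large numbers gives $\Psi_N\to\Psi$. It also shows that, under the new measure, $G(q_j)$ converges in probability to a nonrandom constant $G_0$. Changing back, for every $\eta>0$ and large $N$,

$$P\{|G(q_j)-G_0|\le\eta\}\ge\tfrac12e^{-NI},\qquad\text{where } I=(G_0+\eta)/\lambda-\Psi+\eta .$$

In particular $I\ge0$. These events are independent for different $j$. With probability tending to one, one of them therefore occurs for some $j\le e^{N(I+\eta)}$. For that $j$,

$$G(q_j)-\lambda L(q_j)/N\ge G_0-\eta-\lambda(I+\eta)-o(1)=\lambda\Psi-2(1+\lambda)\eta-o(1).$$

Since $\eta$ is arbitrary, Lemma 1 follows.

**For the proof of Lemma 2**, we use two known inequalities. The first is the assertion of the lemma for Bernoulli($p$) and Bernoulli($1-p$) variables (Kearns and Saul, 1998; a complete proof is in Berend and Kontorovich, 2013). The second is Bennett's comparison (Hoeffding, 1963, Lemma 2). Among variables with mean zero, variance $\nu$ and upper bound $c$, the one supported on $\{c,-\nu/c\}$ maximizes the moment generating function at every $z\ge0$.

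Let $P$ have variance $\nu>0$, the case $\nu=0$ being trivial. Take $c=1-m$. Since $\nu\le m(1-m)$, the two support points are at a distance $\varrho\le1$ apart. If $p'\le1/2$ is the smaller of their probabilities, then $\varrho^2p'(1-p')=\nu$, and

$$E_Pe^{z(Y-m)}\le\exp\big(\varrho^2\Lambda(p')z^2/4\big),\qquad z\ge0 .$$

With $l=\log((1-p)/p)$ we have

$$\Lambda(p)=\frac{\tanh(l/2)}{l},\qquad\frac{\Lambda(p)}{p(1-p)}=\frac{2\sinh l}{l}.$$

The first expression increases with $p$ on $(0,1/2]$, and the second decreases. If $p'\le p$, the first fact gives $\varrho^2\Lambda(p')\le\Lambda(p)$. If $p'>p$, the second fact and $\nu\le p(1-p)$ give the same bound. For negative $z$, replace $Y$ by $1-Y$. This proves Lemma 2.

**For the proof of Lemma 3**, let $K$ denote constants that do not depend on $n$. Put $\chi(z)=\phi(z)-\phi(z-h)$, so that $\psi(z)=\chi(z+h)-\chi(z)$. Monotonicity gives $0\le\chi\le2$ and $|\psi|\le2$. Since $h$ is a multiple of $\varepsilon$, telescoping gives, for every real $z$,

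$$\varepsilon\sum_{b\in\varepsilon\mathbf Z}\chi(z+b)=\int\chi=2h\le4 .$$

Consequently $\int|\psi|\le8$, and for the random $b$ in (5),

$$E_b\,\chi(z+b)\le K/T,\qquad E_b|\psi(z+b)|\le K/T.\tag{9}$$

As $h\to1$, the bounded function $\psi$ converges in $L_1$ to its version with $h=1$. That version is not zero, for otherwise the corresponding $\chi$ would be periodic and have integral $2$. Thus $J$ has a positive finite limit, and $\sup|g|\le K\sqrt T$. The density of $a\cdot X$ is at most $1/(2T)$, so $\|g\|^2\le1$.

Fix $x\in B$ and $a$. There are $(1+o(1))2T/\varepsilon$ values of $b$. The points $a\cdot x+b$ include all points of $a\cdot x+\varepsilon\mathbf Z$ in $[-S,S]$. The Riemann sum of $\psi^2$ over this whole lattice is $J+O(\varepsilon)$, since the total variation of $\psi^2$ is bounded. By telescoping, the points outside $[-S,S]$ contribute at most $K(2-\phi(S-2)+\phi(2-S))=o(1)$. Hence $v\to1$ uniformly.

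It remains to prove (6). Condition on the inner weight vectors $a,a'$ of $g,g'$. Let $D=\max_j|a_j-a'_j|$. By (9),

$$E_{b,b'}\,\rho^2\le E_{b,b'}|\rho|\le K/T.\tag{10}$$

Suppose now that $D>0$, and let $j\ge2$ be a coordinate at which the maximum is attained. With the other coordinates fixed, the map $(x_1,x_j)\mapsto(a\cdot x,a'\cdot x)$ has absolute determinant $TD$. Therefore

$$|\rho|\le\frac{2T}{J}\cdot\frac{(\int|\psi|)^2}{4TD}\le\frac KD.\tag{11}$$

Next we use the cancellation in $\psi$. Define $y\in\mathbf R^d$ by $y_j=h/(a_j-a_j')$ and $y_1=-a'_jy_j/T$, with the other coordinates zero. Then $a\cdot y=h$, $a'\cdot y=0$ and $|y|_1\le4/D$. Write $\mu(x)$ for the uniform density, extended by zero outside $B$. Translation by $y$ gives

$$\int\psi(a\cdot x+b)\psi(a'\cdot x+b')\mu(x)\,dx=\int\chi(a\cdot x+b)\psi(a'\cdot x+b')\big(\mu(x-y)-\mu(x)\big)dx .$$

We have $\int|\mu(x-y)-\mu(x)|dx\le|y|_1$. Take absolute values inside the integral on the right, and average over $b$ and $b'$ using (9). This gives $E_{b,b'}|\rho|\le K/(TD)$. Together with (11),

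$$E_{b,b'}\,\rho^2\le\frac{K}{TD^2}.\tag{12}$$

For $z\ge1$ we have $P\{D\le z\}\le\min(1,Kz/S)^{d-1}$. By (10) and $|\rho|\le1$, the event $D\le t$ contributes to $E(\rho^2e^{t|\rho|})$ at most

$$e^t\,\frac KT\Big(\frac{Kt}{S}\Big)^{d-1}=n^{\beta-d/2+o(1)} .$$

On the event $D>t$, inequality (11) gives $e^{t|\rho|}\le K$. Since $d\ge3$ and $D\le2S$, summing over dyadic ranges of $D$ gives $E(D^{-2};D>t)\le KS^{-2}\log n$. By (12), this event contributes at most $n^{-3/2+o(1)}$. As $\beta<d/2-1$, both contributions are $o(1/(nt^2))$. This proves Lemma 3.

**For the proof of Lemma 4**, let $W_1(g)$ be the product defining $W(g)$ with its first factor omitted. Both products have expectation one over the data, and

$$E\,W(g)W(g')=(1+t\rho/N)^N,\qquad E\,W_1(g)W_1(g')=(1+t\rho/N)^{N-1}.$$

Let $Q(\rho)$ denote either polynomial. Compare its binomial expansion, term by term, with the series for $\cosh(t\rho)$ and $\sinh(t\rho)$. For $t\ge1$ this gives

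$$0\le\frac{Q(\rho)+Q(-\rho)}2-1\le t^2\rho^2e^{t|\rho|},\qquad 0\le\rho\,\frac{Q(\rho)-Q(-\rho)}2\le t^2\rho^2e^{t|\rho|}.$$

Put $U_1=E_\pi(g(X_1)W_1(g))$ and $U_2=E_\pi(g(X_1)^2W_1(g))$. Replacing $g'$ by $-g'$ preserves $\pi$, changes the sign of $\rho$, and leaves $\langle g^2,g'^2\rangle$ unchanged. The last inner product is at most $KT$. Therefore

$$E(\overline W-1)^2\le\Delta,\qquad EU_1^2=E\big(\rho\,Q(\rho)\big)\le\Delta,$$

$$E(U_2-v(X_1))^2=E\big(\langle g^2,g'^2\rangle(Q(\rho)-1)\big)\le KT\Delta .$$

By Lemma 3,

$$\overline W\to1,\qquad\sqrt k\,U_1\to0,\qquad U_2\to1\qquad\text{in mean square.}\tag{13}$$

Given the data, the variables $g_j(X_1)$ are independent and identically distributed. Since $W=(1+\alpha\xi_1g(X_1))W_1$ and $\alpha\sup|g|\to0$, their first and second moments are

$$\frac{U_1+\alpha\xi_1U_2}{\overline W}\qquad\text{and}\qquad(1+o(1))\frac{U_2}{\overline W}.\tag{14}$$

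By (13), the conditional mean of $F(X_1)$ is $s_N\xi_1+o_P(1)$, and its conditional variance is $1+o_P(1)$. Its summands are bounded by $\sup|g|/\sqrt k=O(n^{-1/4})$. The Berry–Esseen theorem, applied conditionally, gives

$$E\big(\ell(\xi_1,F(X_1))\mid\text{data}\big)-E_Z\,\ell(\xi_1,s\xi_1+Z)\to0$$

in probability, and hence in $L_1$. By symmetry the $L_1$ error is the same for every observation. Averaging over the observations and applying the law of large numbers proves (a).

For (b), fix $g$ and regard $W(g)$ as a probability density for the data. Under it, the observations remain independent and identically distributed. The variable $\xi_ig(X_i)$ then has mean $\alpha\sigma^2\|g\|^2$ and second moment at most $2\sigma^2$. Thus

$$E\Big(W(g)\Big|\frac1N\sum_i\xi_ig(X_i)-\alpha\sigma^2\Big|\Big)\le\alpha\sigma^2\Big(\sqrt{2/t}+1-\|g\|^2\Big).$$

The average of the right side over $\pi$ is $o(\alpha\sigma^2)$, since $E_\pi\|g\|^2=\int v\,d\mu\to1$. Summing over $g_1,\dots,g_k$ gives

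$$E\Big(\overline W\Big|\frac1N\sum_i\xi_iF(X_i)-s_N\sigma^2\Big|\Big)=o(s_N\sigma^2).$$

With $\overline W\to1$, this is the first assertion of (b).

Finally, $\xi_1$ is independent of $(U_1,U_2)$. Symmetry, (13) and (14) give

$$E\Big(\overline W^2\frac1N\sum_iF(X_i)^2\Big)\le kEU_1^2+s_N^2\sigma^2EU_2^2+(1+o(1))E(\overline WU_2)=1+s_N^2\sigma^2+o(1).$$

Markov's inequality and $\overline W\to1$ give the second assertion. This proves Lemma 4.

**For the proof of Lemma 5**, put $c_*=w(2T/(Jk))^{1/2}$, which has exact order $wn^{-1/4}$. The function $wF$ uses $3k$ nodes, with outer weights $\pm c_*$ and $\pm2c_*$ whose absolute values sum to $4kc_*$. Represent the constant $u$ by one more node, with inner weight zero, offset $T$ and outer weight $u/\phi(T)$. For large $n$ we have $\phi(T)\ge1/2$. Set $c_0$ and all unused weights to zero.

Take $C=\lceil4kc_*+2|u|\rceil=O(1+wn^{3/4})$, which is at most $n$ for large $n$. Since $w\ge1/n$, the spacing of the grid for the outer weights is

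$$Cn^{-3/2}=O(wn^{-1/2})=o(c_*).$$

Round $c_*$ and $u/\phi(T)$ toward zero on this grid. The result is $u'+w'F$ with the asserted accuracy, and it satisfies the constraints of $\Theta_{n,C}$. This proves Lemma 5.

**For the proof of Lemma 6**, write $u=q(X)-f(X)$. One observation contributes to $NG(q)$ at most $2u(Y-f(X))$. By Hoeffding's lemma and convexity in $u^2\in[0,1]$,

$$E\big(e^{2\eta u(Y-f(X))}\mid X\big)\le e^{\eta^2u^2/2}\le1+u^2e^{\eta^2/2}.$$

Hence $Ee^{\eta NG(q)}\le\exp(Ne^{\eta^2/2}\|f-q\|^2)$. By Markov's inequality, the asserted bound fails for $q$ with probability at most $e^{-L(q)}/N$. Summing over $q$ proves Lemma 6.

## Remark

The inconsistency does not depend on the details of Barron's code. Suppose that the same networks, with $C\le N$, are selected by Schwarz's penalty $\sigma^2(n(d+2)+1)(\log N)/N$. Assume (N), with Bernoulli($p$) labels and $p$ small. This penalty is asymptotically no larger than the bound used in the proof of Theorem 3 with $\lambda=2\sigma^2$. With probability tending to one, the selected network therefore has gain bounded away from zero and $n=O(N/\log N)$. Its complexity is then $O(N)$, and Lemma 6 with a large $\eta$ again gives inconsistency.

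Theorem 1 has exact constants, whereas Corollary 2 locates the threshold for networks only up to a constant factor. Our lower bounds for networks do not cover $d\le2$ or nonmonotone sigmoids. They use outer weights whose total size is allowed to grow with $n$, so they say nothing about the estimator in which a fixed bound $C$ is prescribed.
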